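# NUDGE: Backward-Stable Attention in Truly Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for fast attention require small entries, small dimension or a structured attention matrix. Under the Strong Exponential Time Hypothesis (SETH), no truly subquadratic algorithm approximates the attention output on all inputs. We show that a guarantee for all inputs is possible when error is measured on the queries. Our clustering algorithm, NUDGE, moves each query by at most a $\delta$ fraction of its length and computes the attention of the moved queries up to error $N^{-1/10}$. Keys and values are unchanged. The running time is $N^{2-\Omega(\delta)}$, up to factors linear in the dimension and the bit length, *at every temperature and in every dimension*. We also prove that this problem is equivalent to approximate closest pair. This improves the time to $N^{2-\tilde\Omega(\delta^{1/3})}$ and shows that, under SETH, the exponent must tend to 2 as $\delta\to0$. Our main tool is a new inequality: a Gaussian process on $n$ separated points, with arbitrary means, has at most about $\sqrt n$ near-maxima.

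## 1 Introduction

Attention compares each of $N$ queries with each of $N$ keys. Daras et al. [1] proposed SMYRF, which avoids most comparisons by clustering queries and keys with asymmetric hashing. Unlike Reformer [2], it places no constraints on the vectors, so it can replace attention in a trained model. Its exactness theorem assumes that attention is sparse, that hashing finds all important keys, and that it finds them equally often. Daras et al. note that these assumptions are unrealistic, and they ask for approximation guarantees and for better asymmetric clustering schemes.

Later algorithms have guarantees, but they bring back constraints on the input. They need (i) small entries [3, 4], (ii) constant dimension [5, 6], or (iii) bounds on parameters of the attention matrix, such as its stable rank [7, 8]. Lower bounds suggest that this is unavoidable. Under SETH, Haverbeck et al. [9] rule out every nontrivial additive or relative guarantee in truly subquadratic time, already in dimension $O(\log N)$.

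In their hard instances, however, a tiny relative change of a query can reverse the answer. Numerical analysis has a standard criterion for such problems. An algorithm is *backward stable* if it returns essentially the right answer for a nearby input [10]. This criterion suits attention, whose queries are noisy activations stored in low precision. We show that it can be met in truly subquadratic time.

**Our Contributions:**

**1)** We give a truly subquadratic, backward-stable attention algorithm with no assumption on norms, temperature, rank or sparsity (Theorem 1). To our knowledge it is the first. It perturbs only the queries, and it supports causal masking.

**2)** As a consequence, the algorithm is accurate in the usual sense on every row that is insensitive to small relative changes of its query. Thus the quadratic hardness of approximating attention to constant error comes entirely from ill-conditioned rows.

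**3)** We prove that backward-stable attention and approximate closest pair have the same complexity, up to constant factors in the accuracy and in the exponent saved (Theorem 2).

**4)** We bound the number of near-maxima of a Gaussian process independently of its means, dimension and diameter (Theorem 3). The exponent $1/2$ in this bound is optimal.

## 2 Background

The matrices $Q,K,V\in\mathbb R^{N\times d}$, with $d\le N$, have rows $q_i,k_j,v_j$. Attention is $\sigma(QK^T)V$, where $\sigma$ is the row-wise softmax. The temperature is absorbed into $Q$. For a query $x$, the *score* of key $j$ is $x\cdot k_j$ and its *weight* is $e^{x\cdot k_j}/\sum_l e^{x\cdot k_l}$. We write $o(x)$ for the corresponding weighted average of the values.

We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_\infty$ for the largest absolute entry. Let $\Delta$ be the ratio of the largest to the smallest nonzero distance between keys, with $\Delta=1$ if all keys coincide. Put
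$$D=2+\log_2\Delta .$$
For $b$-bit fixed-point entries, $D=O(b+\log d)$.

Arithmetic operations, elementary functions and random samples have unit cost, and $\tilde O$ hides powers of $\log N$. We assume that $N$ exceeds an absolute constant, since otherwise dense attention suffices.

## 3 Approximating Attention with Backward Error

### 3.1 Motivation

Hashing separates two keys only if their scores differ by a margin. With a global asymmetric transformation, the margin must be comparable to $\|q\|\max_j\|k_j\|$. Backward stability asks for much more. If $k$ is the best key for some query within $\delta\|q\|$ of $q$, then
$$q\cdot(k'-k)\le\delta\|q\|\,\|k'-k\|$$
for every key $k'$, however close $k'$ is to $k$. Keys may form clusters inside clusters, and one perturbed query has to resolve all these scales at once.

We hash each cluster at its own scale and use the perturbation to create the margins. We will show that Gaussian noise of size $\delta\|q\|/\sqrt{\log N}$ per coordinate creates them. In high dimension such a noise vector is far too long. We shorten it by averaging noise vectors that agree on the best key of a small sample. The average is short and retains the margins.

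### 3.2 Problem Formulation

**Stable Attention ($\mathrm{SA}_\delta$):** Given $Q,K,V$, output vectors $x_i$ and $\hat o_i$ such that, for all $i$,
$$\|x_i-q_i\|\le\delta\|q_i\|,\qquad \|\hat o_i-o(x_i)\|_\infty\le N^{-1/10}\|V\|_\infty. \tag{1}$$

Any solution also satisfies the ordinary error bound
$$\|\hat o_i-o(q_i)\|_\infty\le \sup_{\|x-q_i\|\le\delta\|q_i\|}\|o(x)-o(q_i)\|_\infty+N^{-1/10}\|V\|_\infty .$$
The supremum measures the conditioning of row $i$. When it is large, $\hat o_i$ may be far from $o(q_i)$. By [9], some such loss is unavoidable under SETH.

### 3.3 Complexity of Stable Attention

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Given any $Q,K$ and $\delta\in(0,1]$, NUDGE runs in expected time*
$$\tilde O\big(dD\,N^{2-c\delta}\big)$$
*and outputs a matrix $X$ with $\mathbb E X=Q$, together with the nonzero entries of a row-stochastic matrix $\hat A$. Let $A=\sigma(XK^T)$. For every fixed $V$, with probability at least $1-1/N$,*
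$$\|x_i-q_i\|\le\delta\|q_i\|\ \text{ for all } i,$$
$$\|\hat A-A\|\le N^{-1/10}\|A\|,\qquad \|\hat AV-AV\|_\infty\le N^{-1/10}\|V\|_\infty .$$
*In particular, $\mathrm{SA}_\delta$ is solved in this time. The same holds with a causal mask.*

The best dependence on $\delta$ is governed by a classical problem. In $\mathrm{CP}_\eta$ we are given two sets of $N$ points in $\mathbb R^d$. We must distinguish the case where some pair, one point from each set, has distance at most 1 from the case where all such pairs have distance at least $1+\eta$.

A problem has *saving* $\alpha$ if a bounded-error randomized algorithm solves it in time $N^{2-\alpha}(dD\log N)^{O(1)}$. For $\mathrm{CP}_\eta$ we omit the factor $D$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all fixed $\delta,\alpha\in(0,1]$:*

*(a) if $\mathrm{CP}_{\delta/C}$ has saving $\alpha$, then $\mathrm{SA}_\delta$ has saving $\alpha/80$;*

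*(b) if $\mathrm{SA}_{\delta/25}$ has saving $\alpha$, then $\mathrm{CP}_\delta$ has saving $\alpha$.*

Alman, Chan and Williams [11] obtain saving $\Omega(\eta^{1/3}/\log(2/\eta))$ for $\mathrm{CP}_\eta$. Hence $\mathrm{SA}_\delta$ has saving $\Omega(\delta^{1/3}/\log(2/\delta))$.

Rubinstein [12] proves that, under SETH, for every $\alpha>0$ there is an $\eta>0$ such that $\mathrm{CP}_\eta$ does not have saving $\alpha$. Hence, under SETH, the saving for $\mathrm{SA}_\delta$ must vanish as $\delta\to0$.

Both of our algorithms rest on the following inequality.

**Theorem 3.** *Let $n\ge2$ and let $I$ be a nonempty set of at most $n$ indices. For $j\in I$ let $Z_j=b_j+g\cdot y_j$, where $b_j\in\mathbb R$ and $y_j\in\mathbb R^d$ are arbitrary and $g$ is a standard Gaussian vector. Let $P$ count the ordered pairs $(j,l)\in I^2$, including $j=l$, with $\|y_j-y_l\|<1$. For $\eta>0$ let*
$$W=\#\Big\{j\in I:\ Z_j\ge\max_l Z_l-\eta\sqrt{\ln n}\Big\}.$$
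*Then $\mathbb E W^2\le 2P\,n^{3\sqrt\eta}$.*

For 1-separated points this gives $\mathbb EW\le\sqrt2\,n^{1/2+1.5\sqrt\eta}$. The exponent $1/2$ cannot be lowered. Take $d=1$, $y_j=j$ and $b_j=-j^2/(2n)$ for $1\le j\le n$. Whenever $g\in[1/4,3/4]$, every $j$ with $|j-gn|\le\sqrt n$ has $Z_j$ within $1/2$ of the maximum.

All proofs are in the Supplementary Material.

### 3.4 Proposed algorithm: NUDGE

Put $m=\lceil N^{1/5}\rceil$ and $\ell=\lceil(\log_2N)/40\rceil$. Step 1 and the hash tables of Step 4 depend only on the keys. The rest is done for each query $q$ with fresh randomness. If $q=0$, we set $x=0$ and go to Step 5 with an empty list.

**1) Grouping the keys.** Draw $m$ *centers* and $m$ *pivots* independently and uniformly from the keys. Let $\rho_j$ be the distance from $k_j$ to its nearest center. The *radius* $r_j$ is the smallest integer power of two that is at least $\rho_j$, or $0$ if $\rho_j=0$. At most $D$ positive radii occur. A *group* consists of the keys with the same nearest center and the same radius, with ties broken by index.

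**2) Moving the query.** For a vector $y$, let $t(y)$ be the largest score of a pivot. The *winner* of $y$ is the first pivot attaining it. Let $U$ be the span of the pivots and put
$$s=\frac{\delta\|q\|}{6\sqrt{\ln N}}.$$
Draw a standard Gaussian vector $g_1$ in $U$. Then draw more such vectors $g$, keeping only those for which $q+sg$ has the same winner as $q+sg_1$, until we hold $g_1,\dots,g_m$. The new query is
$$x=q+\frac sm\sum_{a=1}^m g_a. \tag{2}$$

**3) Choosing a threshold.** Sample $\lceil\sqrt N\rceil$ keys independently and uniformly. Let $u$ be the $\lceil2N^{3/8}\rceil$-th largest of their scores for $x$, and put
$$\theta=\max\Big\{t(x)-\tfrac34\ln N,\ \ u+\tfrac18\ln N\Big\}. \tag{3}$$

**4) Local asymmetric hashing.** We build a list that should contain every key of score at least $\theta$. The keys in a group of radius zero share one score, and we list them if it is at least $\theta$. For a group with center $z$ and radius $r>0$, define the unit vectors
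$$F(x)=\Big[\frac{x}{\|x\|};\,0\Big],\qquad G(k)=\Big[\frac{k-z}{2r};\,\sqrt{1-\frac{\|k-z\|^2}{4r^2}}\Big]$$
and the local threshold
$$\tau=\max\Big\{-\frac12,\ \frac{\theta-x\cdot z}{2r\|x\|}\Big\}.$$
If $\tau>1/2$, we skip the group.

A hashing round maps a vector to the signs of its inner products with $\ell$ independent standard Gaussian vectors. Unit vectors with inner product $v$ collide with probability $\varphi(v)^\ell$, where $\varphi(v)=1-\arccos(v)/\pi$ [13]. Each group stores its vectors $G(k)$ in hash tables for $\lceil4\cdot3^\ell\ln N\rceil$ independent rounds. We list the keys that collide with $F(x)$ in any of the first $\lceil4\varphi(\tau)^{-\ell}\ln N\rceil$ rounds.

**5) Merging.** Put $\xi_j=1$ for each listed key, however often it was found. For each other key, independently, put $\xi_j=N^{1/4}$ with probability $N^{-1/4}$ and $\xi_j=0$ otherwise. The row of $\hat A$ is
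$$\Big(\xi_je^{x\cdot k_j}\Big/\sum_l\xi_le^{x\cdot k_l}\Big)_{j\le N}.$$
If all $\xi_j$ vanish, we put all weight on the first key.

**Computational complexity.** Preprocessing takes time $\tilde O(dDN^{6/5})$, and each query takes expected time $\tilde O(dDN^{1-c\delta})$. NUDGE is therefore also a sublinear-time data structure for a fixed key-value cache.

## 4 Related work

The closest algorithms that allow every temperature are those of Gupta et al. [5], with time $\tilde O(N^{2-1/d})$ for constant $d$, and the refinement by Huang and Chen [6]. They approximate the output at the original queries, but their exponents tend to 2 as $d$ grows. The exponent in Theorem 1 does not depend on $d$. Theorem 1 controls both entrywise error, as in [3], and operator-norm error, as in [7, 8]. It replaces the input restrictions of those works by the perturbation (2). The reduction in Theorem 2(b) adapts the dummy-key constructions of [3, 9].

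Several parts of NUDGE are known. Asymmetric hashing for inner products is due to Shrivastava and Li [14]. Our maps $F,G$ are those of Neyshabur and Srebro [15], applied after recentering as in [16] and splitting by norm as in [17]. Computing heavy terms exactly and sampling the rest is used in [18, 7, 8]. The symmetry argument in Lemma 1 is in the style of Clarkson and Shor [19]. Perturbing an input to remove ties underlies the isolation lemma [20] and controlled perturbation in geometry [21]. The new ingredients are Theorem 3 and the conditional averaging in (2).

Ding, Eldan and Zhai [22] give conditions under which a Gaussian process has many near-maxima. Ota [23] bounds the diameter of the set of near-maxima in terms of the Gaussian width, which is unbounded in our application. Shen [24] bounds the probability of several near-maxima under conditions on the covariance matrix, such as bounds on regression coefficients. Theorem 3 uses only pairwise distances and allows a tolerance of order $\sqrt{\log n}$.

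## 5 Conclusions

Asymmetric clustering gives a provable replacement for dense attention on arbitrary inputs, provided that queries may move slightly. None of the three assumptions in the exactness theorem of [1] is needed.

The result is asymptotic. Our proof gives $c=10^{-7}$, which we have not optimized, and we claim no practical speedup. Unlike the clusters of SMYRF, our hash buckets need not have equal sizes. It remains open whether the factor $D$ can be removed, and whether $N^{-1/10}$ can be replaced by any inverse polynomial.

# Supplementary Material

## A Near-maxima of Gaussian processes

We study the softmax denominator at complex temperatures. On the imaginary axis its terms oscillate and cancel. Analyticity transfers this cancellation to the real axis, where the denominator counts near-maxima.

**Proof of Theorem 3.** Let $M=\max_jZ_j$ and
$$f(\zeta)=\sum_{j\in I}e^{-\zeta(M-Z_j)} .$$
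For each $g$, this function is entire and is bounded by $n$ on $\operatorname{Re}\zeta\ge0$. Put $\beta=\sqrt{(\ln n)/\eta}$. Let $\lambda$ be independent of $g$, with the Cauchy density $\beta/(\pi(\beta^2+\lambda^2))$. The Poisson inequality for bounded analytic functions on a half-plane [25, Chapter II] states that
$$\ln |f(\beta)|\le\mathbb E_\lambda\ln|f(i\lambda)|. \tag{4}$$

The maximum $M$ cancels from $|f(i\lambda)|$. Therefore
$$\mathbb E_g|f(i\lambda)|^2=\sum_{j,l}e^{i\lambda(b_j-b_l)}e^{-\lambda^2\|y_j-y_l\|^2/2}\le P+|I|^2e^{-\lambda^2/2}\le\Gamma(\lambda),$$
where $\Gamma(\lambda)=P(1+ne^{-\lambda^2/2})$. The last step uses $|I|\le P$ and $|I|\le n$.

By (4) and Jensen's inequality,
$$f(\beta)^2\le\exp\big(\mathbb E_\lambda\ln\Gamma(\lambda)\big)\cdot\mathbb E_\lambda\frac{|f(i\lambda)|^2}{\Gamma(\lambda)}.$$
The last factor has expectation at most 1 over $g$.

We always have $\Gamma(\lambda)\le2Pn$, and $\Gamma(\lambda)\le2P$ when $|\lambda|\ge\sqrt{2\ln n}$. Also,
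$$\Pr\big(|\lambda|<\sqrt{2\ln n}\big)\le\frac{2\sqrt{2\ln n}}{\pi\beta}\le\sqrt\eta .$$
Hence $\mathbb E_gf(\beta)^2\le2Pn^{\sqrt\eta}$.

Each index counted by $W$ contributes at least $e^{-\beta\eta\sqrt{\ln n}}=n^{-\sqrt\eta}$ to $f(\beta)$. Thus $W\le n^{\sqrt\eta}f(\beta)$, and the theorem follows. ∎

## B Moving the queries

Fix $q\ne0$ and put $\nu=\delta\|q\|/1000$. Key $j$ is a *contender* for a vector $y$ if
$$r_j>0\quad\text{and}\quad t(y)-y\cdot k_j\le\nu r_j .$$
We first bound the number of contenders under full Gaussian noise. We then transfer the bound to the short perturbation (2).

**Lemma 1.** *Let $g$ be standard Gaussian in $\mathbb R^d$, independent of the centers and pivots. The expected number of contenders for $y=q+sg$ is at most $2\sqrt D\,N^{19/20}$.*

**Proof of Lemma 1.** Let $n=m+1$. Let $J_1,\dots,J_m$ be the indices of the pivots, and let $J_0$ be one more independent uniform index. Call a position $a\in\{0,\dots,m\}$ *high* if $r_{J_a}>0$ and
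$$y\cdot k_{J_a}\ge\max_{0\le b\le m}y\cdot k_{J_b}-\nu r_{J_a}.$$
Key $J_0$ is a contender exactly when position 0 is high. By symmetry, the expected number of contenders is $N/n$ times the expected number of high positions.

Condition on the centers and on $J_0,\dots,J_m$. For each positive radius $r$, let $I_r$ be the set of positions of that radius. Let $P_r$ count the ordered pairs in $I_r$ whose keys are at distance less than $r/2$. For each nonempty $I_r$, apply Theorem 3 with $\eta=1/36$ to
$$Z_a=\frac2{sr}\,y\cdot k_{J_a}=\frac{2q\cdot k_{J_a}}{sr}+g\cdot\frac{2k_{J_a}}r,\qquad a\in I_r .$$
Since $\ln n\ge(\ln N)/5$, a high position is within
$$\frac{2\nu}s=\frac{12\sqrt{\ln N}}{1000}\le\frac{\sqrt{\ln n}}{36}$$
of the maximum of this process. The conditional expected number of high positions is therefore at most
$$n^{1/4}\sum_r\sqrt{2P_r}\le n^{1/4}\Big(2D\sum_rP_r\Big)^{1/2}. \tag{5}$$

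Suppose that a pair $(a,b)$ with $a\ne b$ is counted in $P_r$. Then $\|k_{J_a}-k_{J_b}\|<r/2<\rho_{J_a}$, so $k_{J_b}$ is strictly closer to $k_{J_a}$ than all $m$ centers are. The key $k_{J_b}$ and the centers are $n$ independent uniform samples, so this event has probability at most $1/n$. Adding the diagonal pairs gives $\mathbb E\sum_rP_r\le2n$.

By Jensen's inequality, (5) has expectation at most $2\sqrt D\,n^{3/4}$. Multiplying by $N/n$ and using $n\ge N^{1/5}$ proves the lemma. ∎

**Lemma 2.** *Step 2 takes expected time $O(dm+m^4)$, and its output satisfies $\mathbb Ex=q$. Moreover:*

*(a) $\|x-q\|\le\delta\|q\|$ with probability at least $1-2N^{-3}$;*

*(b) the expected number of contenders for $x$ is at most $6\sqrt D\,N^{19/20}$.*

**Proof of Lemma 2.** Condition on the centers and pivots. For a pivot $w$, let $\Omega_w$ be the set of $g\in U$ for which $q+sg$ has winner $w$. This set is convex. Let $\gamma_w$ be its Gaussian measure. Step 2 selects $w$ with probability $\gamma_w$. Given $w$, the vectors $g_1,\dots,g_m$ are independent Gaussians conditioned on $\Omega_w$.

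Averaging over $w$ shows that each $g_a$ is standard Gaussian in $U$, so $\mathbb Ex=q$. The expected number of draws is at most $\sum_{w:\gamma_w>0}\gamma_w\cdot m/\gamma_w\le m^2$. Each costs $O(m^2)$ in a precomputed orthonormal basis of $U$, and changing coordinates costs $O(dm)$.

*(a)* The selected winner has $\gamma_w\ge N^{-4}$, except with probability $mN^{-4}\le N^{-3}$. Condition on such a winner and let $\mu$ be the conditional mean of $g_1$. By Jensen's inequality,
$$e^{\|\mu\|^2}\le\mathbb Ee^{\mu\cdot g_1}\le e^{\|\mu\|^2/2}/\gamma_w .$$
Thus $\|\mu\|\le\sqrt{8\ln N}$.

By Caffarelli's contraction theorem [26], a standard Gaussian conditioned on a convex set is the image of a standard Gaussian under a 1-Lipschitz map. It follows that
$$\mathbb E\|g_1-\mu\|^2=\tfrac12\mathbb E\|g_1-g_2\|^2\le\dim U\le m .$$
So the average $\bar g$ of the $g_a$ satisfies $\mathbb E\|\bar g-\mu\|\le1$. It also follows that $\|\bar g-\mu\|$ is distributed as a 1-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, it exceeds $1+\sqrt{6\ln N}$ with probability at most $N^{-3}$. Otherwise
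$$\|\bar g\|\le\sqrt{8\ln N}+1+\sqrt{6\ln N}\le6\sqrt{\ln N},$$
which proves (a).

*(b)* Condition on any winner $w$ with $\gamma_w>0$, and let $p$ be its key vector. Fix a key $j$ with $r_j>0$. Let $g'_1,\dots,g'_m$ be independent standard Gaussians in $U^\perp$ and put $y_a=q+s(g_a+g'_a)$.

Each $y_a$ has winner $w$, because $g'_a$ is orthogonal to all pivots. The vector $x$ also has winner $w$, because $\Omega_w$ is convex. Hence
$$Y_a:=t(y_a)-y_a\cdot k_j=y_a\cdot(p-k_j),\qquad Y:=t(x)-x\cdot k_j=x\cdot(p-k_j),$$
and so
$$Y=\mathbb E\Big[\frac1m\sum_aY_a\ \Big|\ g_1,\dots,g_m\Big]. \tag{6}$$
We claim that for every real $h$,
$$\Pr(Y\le h)\le e\Pr(Y_1\le h). \tag{7}$$

This is clear if $p=k_j$. Otherwise $Y_1$ is a nonconstant affine function of a vector with a log-concave density. By Prékopa's theorem [27], its distribution function $\Psi$ is continuous and log-concave. If $\Psi(h)=1$, then (7) is trivial. If $\Psi(h)=0$, it follows from (6).

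In the remaining case, $\ln\Psi$ has a supporting line at $h$ of some slope $\lambda>0$. That is, $\Psi(v)\le\Psi(h)e^{\lambda(v-h)}$ for all $v$. Put $h'=h+1/\lambda$. By Markov's inequality, (6) and Jensen's inequality,
$$\Pr(Y\le h)\le\lambda\,\mathbb E(h'-Y)_+\le\lambda\,\mathbb E(h'-Y_1)_+=\lambda\int_{-\infty}^{h'}\Psi(v)\,dv\le e\,\Psi(h).$$
This proves (7).

Take $h=\nu r_j$, sum over $j$, and remove the conditioning. The vector $g_1+g_1'$ is then standard Gaussian in $\mathbb R^d$ and independent of the centers and pivots. Lemma 1 and $2e<6$ give (b). ∎

## C NUDGE Clustering

### C.1 The threshold

Call key $j$ *needed* if $x\cdot k_j\ge\theta$. Call it *close* if $x\cdot k_j\ge\theta-\nu r_j/7$, and *far* otherwise. Every needed key is close.

**Lemma 3.** *With probability at least $1-N^{-3}$, both of the following hold:*

*(a) every key that is not needed has weight less than $N^{-3/4}$;*

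*(b) all but at most $4N^{7/8}$ close keys are contenders for $x$.*

**Proof of Lemma 3.** Sort the keys by decreasing score, breaking ties by index. The first $\lceil N^{7/8}\rceil$ keys receive $(1+o(1))N^{3/8}$ samples in expectation, and the first $\lfloor4N^{7/8}\rfloor$ receive $(4+o(1))N^{3/8}$. By Chernoff's bound, with probability $1-\exp(-\Omega(N^{3/8}))$, at least $N^{7/8}$ keys have score at least $u$ and at most $4N^{7/8}$ keys have score greater than $u$.

On this event, the softmax denominator is at least $\max\{e^{t(x)},N^{7/8}e^u\}=N^{3/4}e^\theta$. This proves (a).

Let $j$ be close. If $\nu r_j/7<\frac18\ln N$, then (3) gives $x\cdot k_j>u$, and there are at most $4N^{7/8}$ such keys. Otherwise $r_j>0$ and $\frac34\ln N\le6\nu r_j/7$. Then (3) gives $x\cdot k_j\ge t(x)-\nu r_j$, so $j$ is a contender. ∎

### C.2 Local asymmetric hashing

Call a query *typical* if the conclusions of Lemma 2(a) and Lemma 3 hold. This has probability at least $1-3N^{-3}$, and it implies $\|x\|\le2\|q\|$.

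In a group of positive radius,
$$F(x)\cdot G(k_j)=\frac{x\cdot k_j-x\cdot z}{2r\|x\|}\in\Big[-\frac12,\frac12\Big].$$
Put $\kappa=\delta/28000$. For a typical query, the definitions give
$$j\text{ needed}\ \Rightarrow\ F(x)\cdot G(k_j)\ge\tau,\qquad j\text{ far}\ \Rightarrow\ F(x)\cdot G(k_j)<\tau-\kappa. \tag{8}$$
In particular, a skipped group contains no needed key.

**Lemma 4.** *With probability at least $1-4N^{-3}$, the query is typical and its list contains every key of weight at least $N^{-3/4}$. Steps 2–4 take expected time $\tilde O(dDN^{1-c\delta})$, where $c=10^{-7}$.*

**Proof of Lemma 4.** On $[-1/2,1/2]$, the function $\varphi$ takes values in $[1/3,2/3]$ and has derivative at least $1/\pi$. Condition on everything except the hash functions, and suppose that the query is typical.

By (8), a needed key of positive radius collides with $F(x)$ with probability at least $\varphi(\tau)^\ell$ in each round. It is therefore missed with probability at most $N^{-4}$. Needed keys of radius zero are always listed. A union bound and Lemma 3(a) prove the first statement.

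A key in a group that is not skipped has expected number of collisions at most
$$5\ln N\cdot\big(\varphi(F(x)\cdot G(k_j))/\varphi(\tau)\big)^\ell .$$
For a far key, the ratio is at most $1-3\kappa/(2\pi)\le1-\kappa/3$. Since $\ell\ge(\ln N)/28$, all far keys together contribute $\tilde O(N^{1-\kappa/84})$, and $\kappa/84\ge c\delta$.

For a close key, the ratio is at most 2, so the key contributes $\tilde O(N^{1/40})$. By Lemmas 2(b) and 3(b), close keys contribute $\tilde O(\sqrt D\,N^{39/40})$ in expectation. This also covers the listed keys of radius zero, which are close.

Step 2, Step 3, hashing $F(x)$ and the $\tilde O(mD3^\ell)$ table lookups take expected time $\tilde O(dDN^{4/5})$. A query that is not typical has at most $\tilde O(3^\ell N)$ collisions, which contribute $o(1)$ to the expectation. ∎

### C.3 Merging hashing rounds

**Lemma 5.** *Fix $X$ and the lists, and suppose that every unlisted entry of $A$ is at most $N^{-0.74}$. Then both error bounds of Theorem 1 hold with probability at least $1-N^{-2}$.*

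**Proof of Lemma 5.** Let $\xi_{ij}$ be the multipliers of Step 5 and put $E_{ij}=(\xi_{ij}-1)A_{ij}$. These entries are independent, have mean zero, and vanish on listed pairs. On unlisted pairs,
$$|E_{ij}|\le N^{-0.49},\qquad \mathbb EE_{ij}^2\le N^{1/4}A_{ij}^2 .$$
The variances in a row sum to at most $N^{-0.49}$, because the rows of $A$ sum to 1. The variances in a column sum to at most $N\cdot N^{1/4}\cdot N^{-1.48}=N^{-0.23}$.

We use the matrix Bernstein inequality [28, Theorem 1.6]. For an $N\times N$ matrix with independent centered entries bounded by $R$, whose row and column variance sums are at most $v$, it gives
$$\Pr(\|E\|\ge\varepsilon)\le2N\exp\Big(-\frac{\varepsilon^2}{2v+2R\varepsilon/3}\Big).$$
Take $\varepsilon=N^{-0.11}$, and also apply the scalar Bernstein inequality to each entry of $E\mathbf 1$ and $EV$. With probability $1-\exp(-N^{\Omega(1)})$,
$$\|E\|\le\varepsilon,\qquad\|E\mathbf 1\|_\infty\le\varepsilon,\qquad\|EV\|_\infty\le\varepsilon\|V\|_\infty .$$

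Let $S=\operatorname{diag}(E\mathbf 1)$. Then $\hat A=(I+S)^{-1}(A+E)$, so
$$\hat A-A=(I+S)^{-1}(E-SA).$$
Since $A$ is row-stochastic, $\|A\|\ge1$ and $\|AV\|_\infty\le\|V\|_\infty$. The two errors are thus at most $4\varepsilon\|A\|$ and $4\varepsilon\|V\|_\infty$, and $4\varepsilon\le N^{-1/10}$. ∎

**Proof of Theorem 1.** Finding nearest centers, computing a basis of $U$ and filling the hash tables take time $\tilde O(dDN^{6/5})$, since $3^\ell=O(N^{1/20})$. Lemma 4 bounds the time of Steps 2–4, and its proof bounds the expected list size by $\tilde O(DN^{1-c\delta})$. Step 5 evaluates the listed keys and $O(N^{3/4})$ sampled keys in expectation. The sample is generated by skipping geometrically distributed numbers of indices.

Summing over the queries gives the running time, which also covers forming $\hat AV$. The guarantees follow from Lemmas 2, 4 and 5 by a union bound.

With a causal mask, compute the first $\lceil2N^{0.99}\rceil$ rows exactly, with $x_i=q_i$. Build the data structure for every prefix whose length $N'\ge N^{0.99}$ is a multiple of $\lceil\sqrt N\rceil$, using $N'$ in place of $N$. This costs $\tilde O(dDN^{1.7})$.

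For each later row, run Steps 2–4 on the longest such prefix visible to it. Add the remaining $O(\sqrt N)$ visible keys to its list. Adding keys only lowers weights, so unlisted weights are at most $(N')^{-3/4}\le N^{-0.74}$. The failure probability per row is $O(N^{-2.97})$. Run Step 5 on the visible keys with the original $N$. Lemma 5 applies unchanged. ∎

## D Equivalence with approximate closest pair

**Proof of Theorem 2(a).** We replace the hashing in Step 4. With probability at least $0.9$, all nonzero queries are typical and the total number of close query–key pairs is $O(\sqrt D\,N^{2-1/20})$. This follows from Lemmas 2 and 3 and Markov's inequality. We work on this event, and stop the algorithm if it exceeds the resulting time bound.

For a group of positive radius, take the queries that do not skip it. Map these queries, each with its own $\tau$, and the keys of the group to
$$\tfrac12\big[F(x);\,-\tau;\,\sqrt{1-\tau^2}\big]\qquad\text{and}\qquad\tfrac12\big[G(k);\,1;\,0\big].$$
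The squared distance between these vectors is $1-(F(x)\cdot G(k)-\tau)/2$. By (8), needed pairs have distance at most 1, and far pairs have distance at least $\sqrt{1+\kappa/2}\ge1+\kappa/5$. Take $C=140000$, so that $\kappa/5=\delta/C$. The vectors have norm at most 1, so at the cost of a larger $C$ they can be rounded to $O(\log N)$ bits, as the algorithm of [11] requires.

Split these queries, and the keys of the group, into blocks of size $b=\lceil N^{1/80}\rceil$, padding by repetition. Over all groups there are at most
$$(N/b+1)(N/b+mD)=O(DN^2/b^2)$$
pairs of blocks. Run the algorithm for $\mathrm{CP}_{\delta/C}$ on each, amplified to error $N^{-4}$. If it reports a pair, compute all $b^2$ scores and list the needed keys.

With high probability, every pair of blocks containing a needed pair is examined, and every examined pair of blocks contains a close pair. Up to factors $(dD\log N)^{O(1)}$, the calls cost $N^2b^{-\alpha}\le N^{2-\alpha/80}$ and the examinations cost $b^2N^{2-1/20}=O(N^{2-1/40})$. The other steps fit within these bounds, and Lemma 5 gives (1). ∎

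**Proof of Theorem 2(b).** Let $\{y_i\}$ and $\{y'_j\}$ be an instance of $\mathrm{CP}_\delta$. We use random Fourier features [29]. For $L=O(\delta^{-2}\log N)$ independent standard Gaussian vectors $g_a$, put
$$\psi(y)=L^{-1/2}\big(\cos(g_a\cdot y),\ \sin(g_a\cdot y)\big)_{a\le L},$$
with coordinates rounded toward zero to multiples of $1/N$. Then $\|\psi(y)\|\le1$. By Hoeffding's inequality, with high probability every $\psi(y_i)\cdot\psi(y'_j)$ is within $\delta/100$ of $e^{-\|y_i-y_j'\|^2/2}$.

For $\delta\le1$ we have $e^{-1/2}-e^{-(1+\delta)^2/2}\ge e^{-1/2}(1-e^{-\delta})\ge0.38\delta$. Put $h=e^{-1/2}-0.19\delta$. If some pair has distance at most 1, its inner product is at least $h+0.18\delta$. If all pairs have distance at least $1+\delta$, all inner products are at most $h-0.18\delta$.

Let $R=20(\ln N)/\delta$. Use the queries $R[\psi(y_i);1]$, the keys $[\psi(y'_j);0]$ with value 1, and one dummy key $[0;h]$ with value 0. Add a zero query, whose output we ignore, to make the instance square. This instance has $D=O(\log N)$.

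Each query has norm at most $\sqrt2R$, and each key is within $\sqrt2$ of the dummy. A perturbation allowed by $\mathrm{SA}_{\delta/25}$ therefore changes the score difference between a key and the dummy by at most $0.08\delta R$. A margin of $0.1\delta R=2\ln N$ remains.

In the first case, some perturbed query has output at least $1-N^{-2}$. In the second case, all $N$ outputs are at most $1/N$. The accuracy in (1) distinguishes the two cases. ∎
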